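# On the Power of Noisy Analog Computations: An Exponential Advantage over Digital Memory

Claude

*Autonomous unpublished manuscript*

We study how much digital memory is needed to replace a discrete-time analog system with $d$ noisy units, for independent additive noise with a bounded, symmetric, unimodal density. Suppose that the noise has amplitude below $1/2$ and that its density vanishes at most polynomially at the ends of its range. We show that a recurrent neural net with $d$ saturated-linear units can then recognize a language for which every randomized or quantum online machine needs $2^{\Omega(d)}$ bits or qubits. The net has very large, finely tuned weights, and the exponential gap appears, necessarily, only on inputs of doubly exponential length. For systems with arbitrary transition functions under such noise, the worst-case memory of an equivalent probabilistic automaton on inputs of length up to $T\ge d$ is $\Theta(d+\sqrt{\log T})$ bits, until it levels off at $2^{\Theta(d)}$. Under gaussian noise it is $\Theta(d)$ for all such $T$.

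## 1 Introduction

Does analog computation keep any advantage over digital computation when every component is noisy? Maass and Orponen (1998) proved that, under a mild continuity condition, a noisy analog system with a bounded state space recognizes only regular languages. Maass and Sontag (1999) showed that gaussian noise leaves only the definite languages, and Ben-Hur, Roitershtein, and Siegelmann (2004) extended both results to general Markov systems. These theorems suggest that a noisy analog unit is worth just a few bits.

They do not establish this, however. The argument of Maass and Orponen, which goes back to Rabin (1963), replaces $d$ noisy units by a deterministic automaton with $2^{O(d)}$ bits of memory. Against deterministic automata an exponential loss is to be expected, since noise supplies random bits, and random bits alone can save exponentially much memory (see Ambainis, 1996). The proper competitor is a *randomized* digital machine. Such a machine can round the output of each unit and simulate the noise, but the rounding errors accumulate, and $T$ steps cost $O(d\log(dT))$ bits by this method. (Fathollah Pour and Ashtiani, 2023, obtain a related logarithmic dependence on $T$ for the sample complexity of noisy recurrent nets.) To our knowledge, no lower bound against randomized machines that is superlinear in $d$ has been known.

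We show in corollary 1 that the loss can be exponential. For common types of bounded noise, such as uniform or triangular noise of amplitude below $1/2$, there is a recurrent neural net with $d$ units, all of them noisy, whose language requires $2^{\Omega(d)}$ bits on every randomized online machine. The bound is unconditional. It persists if the machine has arbitrary real transition probabilities, a free clock, and quantum memory.

The net exploits the fact that bounded noise occasionally reveals itself. Suppose that two units output $u$ and $-u$, and that each output is perturbed by at most $\eta$. If the perturbed values add up to almost $2\eta$, then both perturbations were almost $\eta$, and $u$ can be recovered with high precision. Thus a few noisy units can, on rare occasions, perform a precise computation and know that they have done so. To turn this into a language, we present very many instances of a problem, together with certificates that all instances have the same answer. The main difficulty is to design certificates that can be checked with little memory but do not help a digital machine to find the answer.

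Maass and Orponen also asked which features of the noise limit computational power most severely. Theorem 4 answers this question, for the cost of digital simulation, within a broad class of noise densities and for systems with arbitrary transition functions. If the noise can confuse any two outputs of a unit, as gaussian noise does, then $\Theta(d)$ bits are needed and suffice, however long the input. If it cannot, and its density vanishes at most polynomially, then the cost grows as $\Theta(d+\sqrt{\log T})$ until it reaches $2^{\Theta(d)}$.

A related proposal is the space-bounded Church–Turing thesis of Braverman, Schneider, and Rojas (2015). It asserts that a closed system that carries $s$ bits of information from one step to the next can perform only computations of space complexity $s^{O(1)}$. Our nets carry $O(d)$ bits in this sense. They are driven by an input stream and do not contradict that thesis, but they show that its counterpart for online simulation is false.

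We use several ideas from other areas. The simulation in section 3 rests on a dyadic decomposition similar to that of Li and El Gamal (2017). The net in section 4 uses the base 4 encoding of Siegelmann and Sontag (1995), and it checks its input by fingerprints (Freivalds, 1979) in the manner of annotated data streams (Chakrabarti, Cormode, McGregor, & Thaler, 2014). Hiding values as inner products, and multiplying them through tensor products, comes from leakage-resilient cryptography (Dziembowski & Faust, 2012).

Our certificates resemble zero-knowledge proofs for space-bounded verifiers (De Santis, Persiano, & Yung, 1992; Cormode, Dall'Agnol, Gur, & Hickey, 2024). The streaming protocols of the latter work are interactive and guarantee a distinguishing bias $o(1)$, whereas we need noninteractive certificates that withstand exponentially many repetitions. We analyze them in section 5, using a spectral approximation in the spirit of Frieze and Kannan (1999) and of the dense models of Green and Tao (2008), followed by the sign-rank theorem of Forster (2002).

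## 2 Preliminaries: Noisy Systems and Digital Machines

A *noise density* is a bounded, even probability density $\nu$ on $\mathbf R$ that is nonincreasing on $[0,\infty)$. We write $e$ for a random variable with this density. The *amplitude* of $\nu$ is $\eta=\sup\{t:\nu(t)>0\}\in(0,\infty]$. We say that $\nu$ has *polynomial edges* if $\eta<\infty$ and, for some constant $c_0$,
$$\Pr(e\ge \eta-\varepsilon)\ge \varepsilon^{c_0}\quad\text{for all sufficiently small }\varepsilon>0 .$$
Uniform, triangular, and truncated gaussian densities have polynomial edges. The density is fixed throughout, and constants in asymptotic notation may depend on it. Logarithms are to base 2.

The input alphabet is $\Sigma=\{-1,1\}$, which we identify with the field $\mathbf F_2$ when convenient. A *system with $d$ units* consists of a vector $p^0\in[-1,1]^d$, a measurable transition function $s:\mathbf R^d\times\Sigma\to[-1,1]^d$, and a Borel set $F\subseteq\mathbf R^d$. On input $a_1\cdots a_T$, its *outputs* $p^t$ and *states* $q^t$ are given by
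$$q^t=p^t+e^t,\qquad p^t=s(q^{t-1},a_t),$$
where all components of all $e^t$ are independent with density $\nu$. The system accepts if $q^T\in F$. It *recognizes* a language if it errs with probability at most $1/3$ on every word.

This is the basic mode of recognition of Maass and Orponen (1998), with no further steps after the end of the input. Clipping of states to $[-1,1]^d$ can be absorbed into $s$ and $F$, so our upper bounds also cover their clipped gaussian noise.

The system is a *neural net* if $F=\{q:q_1>1/2\}$ and
$$s(q,a)_i=\sigma\Big(\sum_j w_{ij}q_j+h_i+c_ia\Big),\qquad \sigma(u)=\max(-1,\min(1,u)).$$

A *probabilistic automaton* with $S$ bits has at most $2^S$ states, an initial distribution, a stochastic matrix for each input symbol, and an acceptance probability for each state. All these numbers may be arbitrary reals. For $T\le\infty$, let $B(d,T)$ be the least $S$ with the following property: for every language recognized by a system with $d$ units, some probabilistic automaton with $S$ bits errs with probability at most $1/3$ on each word of length at most $T$.

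Our main lower bound holds for a wider class. A *linear machine of dimension $n$* accepts $a_1\cdots a_T$ with probability
$$\pi M_1(a_1)\cdots M_T(a_T)\,\omega .$$
Here the $M_t(a)$ are real $n\times n$ matrices, which may depend on $t$. We require that the vectors $\pi$ and $\omega$, and all products $M_i(a_i)M_{i+1}(a_{i+1})\cdots M_j(a_j)$, have entries in $[-1,1]$.

A randomized online machine with $S$ bits and a free clock is a linear machine of dimension $2^S$. A machine with $S$ qubits, which applies an arbitrary quantum channel $\Phi$ depending on $t$ and $a_t$ and finally measures, is one of dimension $4^S$. Indeed, in the basis of Pauli operators $P,Q$, a channel has the matrix entries $2^{-S}\operatorname{tr}(Q\,\Phi(P))\in[-1,1]$.

## 3 An Upper Bound for the Digital Memory of Systems with Analog Noise

We first show that rounding errors need not accumulate. On most steps, the noise erases all but a short description of the outputs *exactly*. The remaining steps can be bridged by storing the input.

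**Theorem 1.** *Let $M$ be a system with $d$ units, and let $0<\varepsilon<1/2$.*

*(a) For every $T\ge1$, some probabilistic automaton with $O(d+\sqrt{\log(T/\varepsilon)})$ bits reproduces the acceptance probability of $M$ within $\varepsilon$ on all words of length at most $T$.*

*(b) If $\eta>1$, then $O(d+\sqrt{\log(1/\varepsilon)})$ bits suffice for all words.*

*(c) If $M$ recognizes a language, then so does a deterministic automaton with $2^{O(d)}$ bits.*

**Proof.** For $j\ge0$, divide $[-1,1]$ into $2^j$ equal intervals. Let $c_j(p)$ be the center of the interval that contains $p$, and put
$$\nu_{j,p}(q)=\nu\big(|q-c_j(p)|+2^{-j}\big),\qquad \nu_{-1,p}=0 .$$
These functions increase with $j$ and are bounded by $\nu(q-p)$. Their integrals equal $\Pr(|e|>2^{-j})$, which does not depend on $p$ and tends to 1.

Hence $p+e$ can be generated in two stages. First draw a *level*, independently of $p$, with $\Pr(\text{level}\le j)=\Pr(|e|>2^{-j})$. If the level is $j$, draw from the normalized density $\nu_{j,p}-\nu_{j-1,p}$. The second stage depends on $p$ only through its interval of level $j$.

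Since $\Pr(\text{level}>j)\le2\nu(0)2^{-j}$, the number $\lambda=\mathbf E\,2^{\text{level}/2}$ is finite. Fix an integer $h\ge1$. Call a step of $M$ *coarse* if the sum of its $d$ levels is at most $2d\log\lambda+2h$, and *fine* otherwise. By Markov's inequality a step is fine with probability at most $2^{-h}$, and this event is independent of the past. The *label* of a coarse step is the list of its $d$ intervals. It takes $O(d+h)$ bits, and given the label, the new state is independent of the past.

Consider the record consisting of the last label (initially a special symbol) and the input symbols read since then. Given all labels and all types of steps so far, the law of the current state depends only on this record. It is obtained from the law belonging to the label by applying the transitions of $M$ conditioned on being fine. The records therefore form a Markov chain driven by the input, and each record determines an acceptance probability.

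Our automaton follows this chain, except that after $h$ consecutive fine steps it enters a state *lost*. It has $O(d+h)$ bits, and it gets lost within $T$ steps with probability at most $T2^{-h^2}$. This proves (a).

If $\eta>1$, then all $d$ levels are 0 with probability $\gamma=\Pr(|e|>1)^d=2^{-O(d)}$. Such a step is coarse and always has the same label, so the automaton can leave the state *lost* at such a step. At any given time it is then lost with probability at most $\sum_{i\ge0}2^{-h^2}(1-\gamma)^i=2^{-h^2}/\gamma$. This proves (b).

Part (c) follows by the argument of Rabin (1963) and Maass and Orponen (1998). Take $h=6$. After any nonempty word, the law of the state is within total variation distance $1/64$ of a mixture of the $2^{O(d)}$ laws belonging to labels. The simplex of mixture weights has a $1/64$-net with $2^{2^{O(d)}}$ points. Two words assigned to the same point induce laws at distance less than $1/3$, so no continuation can put one of them in the language and the other outside. The Myhill–Nerode theorem now applies. ∎

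## 4 Small Noisy Neural Nets Recognize Certified Inner Products

In this section $\eta<1/2$ and $\nu$ has polynomial edges. We begin with the analog part of our net, a delay line that rarely works but reports when it has worked. For the moment we allow units with the activation function $\operatorname{sgn}$, where $\operatorname{sgn}0=1$.

**Lemma 1.** *For all large $D$ there is a circuit of five noisy units $u,u',g,g',f$, which reads the input and one further noisy unit $b$, with the following property. Count steps from an arbitrary origin, and suppose that $b$ outputs $1$ at step $-1$ and outputs $-1$ at steps $0,\dots,J-1$, where $J\le3D$. Then, whatever happened up to step $-1$, the unit $f$ outputs $1$ at step $J$ with probability at least $2^{-O(D^2)}$. If it does, then $g$ outputs $a_{j-D+1}$ at every step $j$ with $D\le j\le J$.*

**Proof.** We use the name of a unit for its output, and a hat for its noisy value. Put $\varepsilon=4^{-3D-1}$ and
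$$\beta=20(\hat b+1-\eta),\qquad \alpha=2(\hat u-\hat u')-\tfrac32(\hat g-\hat g')+3\cdot4^{-D}(a-1)+\beta .$$
The next outputs of $u,u',g,g'$ are $\sigma(\alpha)$, $\sigma(-\alpha)$, $\operatorname{sgn}\alpha$, and $\operatorname{sgn}(-\alpha)$. Thus $u'=-u$ and, almost surely, $g'=-g$. The next output of $f$ is the sign of
$$\hat u+\hat u'+\hat g+\hat g'+\hat f-1-5\eta+\beta+\varepsilon. \tag{4.1}$$
If $b=1$, then $\beta>20$, while the other terms of $\alpha$, and those of expression 4.1, add up to at least $-12$. Hence $u=g=f=1$ at step 0.

Now let $b=-1$. For each unit, call $\delta=\eta-e\ge0$ the *deficit* of its noise, and put
$$\Delta=\delta_u+\delta_{u'}+\delta_g+\delta_{g'}+\delta_f+20\delta_b .$$
Expression 4.1 equals $f-1-\Delta+\varepsilon$. So $f=1$ at step $J$ if and only if $\Delta\le\varepsilon$ at steps $0,\dots,J-1$. This has probability at least $(\varepsilon/25)^{6c_0J}=2^{-O(D^2)}$.

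In that event, $\alpha$ is at each step within $2\varepsilon$ of $4u-3g+3\cdot4^{-D}(a-1)$. Define $\tau_j=\frac34\sum_{i\ge0}4^{-i}a_{j,i}$, where $a_{j,i}=a_{j-D+1+i}$ if $1\le j-D+1+i\le j$, and $a_{j,i}=1$ otherwise. Then $\tau_0=1$, $\frac12\le|\tau_j|\le1$, $\operatorname{sgn}\tau_j=a_{j,0}$, and
$$\tau_{j+1}=4\tau_j-3a_{j,0}+3\cdot4^{-D}(a_{j+1}-1).$$
Since $\sigma$ is 1-Lipschitz and fixes $\tau_j$, induction on $j\ge1$ shows that at step $j$ both $\alpha$ and $u$ are within $\frac23(4^j-1)\varepsilon<\frac14$ of $\tau_j$, and that $g=a_{j,0}$. ∎

We now define the language. Let $m$ be large, and put
$$N=2^{m^5},\qquad \ell=m^6,\qquad k=m^{15}.$$
All linear algebra in this definition is over $\mathbf F_2$. Call $z=(z_1,z_2,z_3,z_4)\in(\mathbf F_2^m)^4$ *admissible* if $\langle z_1,z_2\rangle=\langle z_3,z_4\rangle$. A certificate of admissibility will pass each $z_i$ through a long chain of encodings before the four vectors are brought together.

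A *node* is a pair $v=(X,Y)$ of a matrix and a column vector, and its *value* is $XY$. We use nodes $v_{ij}\in\mathbf F_2^{m\times k}\times\mathbf F_2^k$ for $1\le i\le4$ and $0\le j\le\ell$, and one node $v_*\in\mathbf F_2^{1\times6k^2}\times\mathbf F_2^{6k^2}$.

A *link* is an equation $UV=0$, where $U\in\mathbf F_2^{r\times K}$ is a function of the $X$-parts of certain nodes and $V\in\mathbf F_2^K$ is a function of their $Y$-parts. There are three kinds.

- The *chain link* $(i,j)$, for $1\le j\le\ell$, has $U=(X_{i,j-1}\mid X_{ij})$, and $V$ is $Y_{i,j-1}$ stacked on $Y_{ij}$. It says that $v_{i,j-1}$ and $v_{ij}$ have the same value. Here $r=m$ and $K=2k$.
- The *side link* has $U=X_*$ and $V=Y_*$. Here $r=1$ and $K=6k^2$.
- In the *central link*, the row $U$ lists the entries of $X_{1\ell}^{\top}X_{2\ell}$, $X_{3\ell}^{\top}X_{4\ell}$, and $X_*$. The column $V$ lists the corresponding entries of $Y_{1\ell}Y_{2\ell}^{\top}$, $Y_{3\ell}Y_{4\ell}^{\top}$, and $Y_*$. Here $r=1$, $K=8k^2$, and
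$$UV=\langle X_{1\ell}Y_{1\ell},X_{2\ell}Y_{2\ell}\rangle+\langle X_{3\ell}Y_{3\ell},X_{4\ell}Y_{4\ell}\rangle+X_*Y_* .$$

If all links hold and each $v_{i0}$ has value $z_i$, then $z$ is admissible.

Data are written in *cells*. A cell with content $(\gamma_1,\dots,\gamma_h)$ is the list of all $h^2$ pairs $(\gamma_i,\gamma_j)$. A quadratic equation in the content thus becomes an affine equation in the bits of the pairs and their products. Each link occupies two consecutive cells. The left one contains the $X$-parts of its nodes, $U$, and a matrix $A\in\mathbf F_2^{K\times K/2}$ with $UA=0$. The right one contains the $Y$-parts, $V$, the same $A$, and a vector $w$ with $Aw=V$. These equations imply $UV=0$.

A *certificate* for $z$ contains, for $i=1,\dots,4$ in turn, an *anchor cell* followed by the chain links $(i,1),\dots,(i,\ell)$. The anchor cell contains $z_i$ and a node $v_{i0}$ of value $z_i$. The central link and the side link come last. All copies of a variable must agree.

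A *block* consists of a *header* $xy$ of $2m$ plain bits, a *counter cell*, and a certificate for some $z$ with $(z_1,z_2)=(x,y)$. The counter cell contains two $m^5$-bit numbers $c$ and $c'=c+1\bmod N$, with the carries of this addition. A *valid sequence* consists of $N$ blocks, such that $c=0$ in the first block and $(z_3,z_4,c')$ in each block equals $(z_1,z_2,c)$ in the next. All headers of a valid sequence have the same inner product $\langle x,y\rangle$, which we call the *value* of the sequence.

The net needs time between the bits that it reads. A *schedule* consists of a number $T_m$ and a set of positions in $\{1,\dots,T_m\}$, one for each bit of a valid sequence. Given a schedule, let $L_m$ be the set of words of length at least $T_m$ whose symbols at these positions form a valid sequence of value 1.

**Theorem 2.** *Let $\nu$ have polynomial edges and amplitude $\eta<1/2$. For all large $m$ there is a schedule with $T_m=2^{O(m^5)}$ such that $L_m$ is recognized by a neural net with $O(\log m)$ units.*

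**Proof.** For $G\ge1/(1-2\eta)$, the units $\sigma(G(q_1+q_2-1))$, $\sigma(G(q_1+q_2+1))$, and $\sigma(-Gq_1)$ compute AND, OR, and NOT of outputs $\pm1$ without error. Using a circuit of constant size for each tape square, $O(\log m)$ units can therefore simulate a Turing machine with $O(\log m)$ squares, with constant slowdown. We call this machine the *controller*.

Through ports at its first square, the controller can sample the input, the units $g$ and $f$ of lemma 1, and a fair coin. The coin is the sign of the noisy value of a unit with constant output 0. The controller also sets and holds $b$ and the output unit of the net, which is initially $-1$. We pad its subroutines so that the times at which it reads depend only on $m$. These times define the schedule.

The controller checks validity as follows. The conditions on one block are affine equations $Q_1=\dots=Q_P=0$, where $P=m^{O(1)}$, in the bits and pair products of this block and the preceding one. This includes the condition that each cell has the prescribed form, which consists of equalities between bits. The coefficients are given by index arithmetic and can be computed in space $O(\log m)$.

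The initial tape holds $m$ and a description of a field of characteristic 2 whose size is at least $100P$ and polynomial in $m$. The controller draws a random field element $\theta$ once. While reading, it accumulates $\sum_j\theta^jQ_j$ for the current block and for the next block. It halts and rejects if a completed sum is nonzero. If the sequence is invalid, then the sum for its first faulty block is a nonzero polynomial in $\theta$ of degree at most $P$, so the fault is detected with probability at least $0.99$. If no fault is detected, the controller halts after the block whose last carry is 1.

Each bit takes time $m^{O(1)}$, so $T_m=2^{O(m^5)}$. Headers can be read faster. Their bits occur only in the equations $(x,y)=(z_1,z_2)$, which we number first. The $j$th header bit then has coefficient $\theta^j$ and needs only $O(1)$ field operations. We can therefore read header bits at equal intervals of $O(m)$ steps, so that $y_i$ is read exactly $D=O(m^2)$ steps after $x_i$.

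The controller switches $b$ from $1$ to $-1$ just before each header. Whenever it reads $y_i$, it samples $g$ and adds the product of these two bits to a sum in $\mathbf F_2$. After the header it samples $f$, and if $f=1$ it records the sum. By lemma 1, a recorded sum always equals $\langle x,y\rangle$. On a valid sequence, the probability that nothing is ever recorded is at most
$$\big(1-2^{-O(m^4)}\big)^N<0.01 .$$
If the controller reaches the end without detecting a fault and has recorded 1, it sets the output unit to 1 permanently. On valid sequences this can happen only at one fixed time, which we take as $T_m$. The error probability is thus at most $0.01$ on every word, including words shorter than $T_m$.

It remains to replace the four sgn units by units $\sigma(G'\,\cdot)$. The argument of each contains a fresh noise variable with a coefficient of absolute value at least 1. It therefore lies in $[-1/G',1/G']$ with probability at most $2\nu(0)/G'$. For a suitable $G'=O(T_m)$, the replacement changes nothing during the first $T_m$ steps with probability at least $0.99$.

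To protect later steps, we lead each incoming port through an AND gate whose other input is set to $-1$ when the controller halts. Such a gate outputs $-1$ whatever value in $[-1,1]$ the unit behind the port produces. The total error probability is at most $0.02$. ∎

## 5 Randomized and Quantum Machines Need Exponentially More Memory

**Theorem 3.** *For all large $m$ and every schedule, a linear machine that decides membership in $L_m$ with error probability at most $1/3$ on each word of length $T_m$ has dimension greater than $2^{m/70}$.*

Throughout this section we fix a linear machine of dimension $n\le2^{m/70}$. We will show that the average effect of a random certificate on this machine is very nearly a function of low rank in $z_1,\dots,z_4$. This will let us choose headers of inner product 0 and headers of inner product 1 that the machine cannot tell apart.

Put $\varepsilon=2^{-m^2\ell}$, and call a quantity *negligible* if its absolute value is at most $2^{-\Omega(k)}$. Since $k=m^{15}$, a negligible quantity stays negligible when multiplied by $\varepsilon^{-O(\ell)}=2^{O(m^{14})}$.

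Set all unscheduled input symbols to 1. Each cell, at its place in the word, then acts by a matrix that depends only on its content and has entries in $[-1,1]$.

For admissible $z$, draw a *random certificate* as follows. The nodes are independent and uniform, subject to $v_{ij}$ having value $z_i$ and $v_*$ having value 0. Then all links hold. For each link, independently choose a uniform subspace $W\subseteq\mathbf F_2^K$ of dimension $K/2$ with $V\in W\subseteq\ker U$. Let the columns of $A$ be a basis that depends only on $W$. This determines $w$.

Consider one link. Write $\xi$ for the $X$-parts and $\zeta$ for the $Y$-parts of its nodes. Let $\mathcal K(\xi,\zeta)$ be the product of the matrices of its two cells, averaged over $W$, and put $\mathcal K=0$ where $UV\ne0$. Each entry $\kappa$ of $\mathcal K$ lies in $[-1,1]$. Where $UV=0$, it is a sum of $n$ terms of the form
$$\mathbf E\big[\alpha(\xi,W)\beta(\zeta,W)\,\big|\,V\in W\subseteq\ker U\big],\qquad|\alpha|,|\beta|\le1. \tag{5.1}$$

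Unless stated otherwise, expectations and norms refer to independent uniform $\xi$ and $\zeta$. We regard a function $\varphi(\xi,\zeta)$ as the kernel of an operator between the corresponding $L_2$ spaces, with operator norm $\|\varphi\|_{\rm op}$. Put
$$\|\varphi\|_\square^4=\mathbf E\prod_{i,j\in\{1,2\}}\varphi(\xi_i,\zeta_j).$$
This is the sum of the fourth powers of the singular values, so $\|\varphi\|_\square^2\le\|\varphi\|_{\rm op}\|\varphi\|_2$.

The *complexity* $\operatorname{cx}(\varphi)$ is the least $\sum|\lambda_i|$ over all representations $\varphi=\sum\lambda_if_i(\xi)g_i(\zeta)$ with $|f_i|,|g_i|\le1$. It dominates $\|\varphi\|_\infty$, is submultiplicative under pointwise products, and satisfies
$$|\mathbf E\,\varphi\psi|\le\|\varphi\psi\|_{\rm op}\le\operatorname{cx}(\varphi)\,\|\psi\|_{\rm op}. \tag{5.2}$$

Every link has at least $3K/4$ *free* coordinates. On these, the entries of $U$ and $V$ are uniform, mutually independent, and independent of the remaining entries. Let $\chi=2^r\mathbf 1[UV=0]$. Then
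$$\chi-1=\sum_{\lambda\in\mathbf F_2^r\setminus\{0\}}(-1)^{\lambda^{\top}UV}.$$
Each term is the tensor product of a kernel with values $\pm1$ and a Hadamard kernel on the free coordinates, whose norm is at most $2^{-3K/8}$. Hence $\|\chi-1\|_{\rm op}$ is negligible. The same expansion shows that the density of a single node conditioned on its value, as a kernel in $(X,Y)$, differs from 1 by a kernel of negligible operator norm.

**Lemma 2.** *For every entry $\kappa$ of $\mathcal K$ there is a function $\tilde\kappa$ with*
$$\operatorname{cx}(\tilde\kappa)\le\varepsilon^{-4},\qquad\|\tilde\kappa\|_2\le2,\qquad\mathbf E\,\chi(\kappa-\tilde\kappa)^2\le2^{O(m)}\varepsilon^{1/2}.$$

**Proof.** We first show that $\kappa$ correlates only with structured functions.

**Claim.** For every $\varphi$ we have $|\mathbf E\,\chi\kappa\varphi|\le O(n)\|\chi\varphi\|_\square+2^{-\Omega(k)}\|\varphi\|_\infty$.

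To prove the claim, assume $\|\varphi\|_\infty\le1$ and consider one term of the form 5.1. Let $W$ now be uniform among *all* subspaces of dimension $K/2$. The number of $a$-dimensional subspaces of $\mathbf F_2^{a+b}$ lies between $2^{ab}$ and $4\cdot2^{ab}$. Suppose that $s$ independent linear forms vanish on $s'$ independent vectors, where $s,s'\le K/2$. Then $W$ contains the vectors and is annihilated by the forms with probability
$$C_{s,s'}\,2^{ss'-(s+s')K/2}, \tag{5.3}$$
where $C_{s,s'}\in[\frac14,4]$ depends only on $s,s',K$.

Put $a_W(\xi)=2^{rK/2}$ if $U$ has rank $r$ and $W\subseteq\ker U$. Put $b_W(\zeta)=2^{K/2}$ if $0\ne V\in W$. In all other cases let these functions be 0. If $U$ has rank $r$ and $V\neq0$, then by expression 5.3 the average $\mathbf E_W\,a_Wb_W\alpha\beta$ equals $C_{r,1}\chi$ times the term 5.1. The other pairs $(\xi,\zeta)$ have negligible probability. It therefore suffices to bound $I=\mathbf E\,a_Wb_W\alpha\beta\varphi$.

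For fixed $W$, two applications of the Cauchy–Schwarz inequality give
$$\big|\mathbf E_{\xi,\zeta}\,a_Wb_W\alpha\beta\varphi\big|\le\big(\mathbf E_{\xi,\zeta}\,a_Wb_W\big)^{1/2}Q_W^{1/4},$$
where
$$Q_W=\mathbf E\,a_W(\xi_1)a_W(\xi_2)b_W(\zeta_1)b_W(\zeta_2)\prod_{i,j}\varphi(\xi_i,\zeta_j)\ge0 .$$
Averaged over $W$ as well, $\mathbf E\,a_Wb_W\le4\,\mathbf E\chi=O(1)$. Hölder's inequality now yields $|I|=O\big((\mathbf E_WQ_W)^{1/4}\big)$.

In $\mathbf E_WQ_W$, average over $W$ first. Suppose that the rows of $U_1,U_2$ have joint rank $2r$ and that $V_1,V_2$ have rank 2. By expression 5.3, such a quadruple receives the weight $C_{2r,2}\prod_{i,j}\chi(\xi_i,\zeta_j)$.

If instead the two ranks fall short by $\delta\ge1$ in total, the weight is at most $4\cdot2^{4r+\delta K/2}$. In this case at least $\delta$ of the $2r+2$ vectors, restricted to the free coordinates, lie in the span of their predecessors of the same kind. This has probability at most $2^{2r+2}\,2^{(2r-3K/4)\delta}$. These quadruples therefore contribute negligibly, both to $\mathbf E_WQ_W$ and to $\|\chi\varphi\|_\square^4$. So $\mathbf E_WQ_W-C_{2r,2}\|\chi\varphi\|_\square^4$ is negligible. Summing over the $n$ terms proves the claim.

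Now let $\tilde\kappa$ be the part of the singular value decomposition of $\chi\kappa$ with singular values at least $\varepsilon$. Since $|\chi\kappa|\le2^m$, there are at most $2^{2m}\varepsilon^{-2}$ such values, and the normalized singular functions for a value $s$ are bounded by $2^m/s$. Thus $\operatorname{cx}(\tilde\kappa)\le2^{4m}\varepsilon^{-3}\le\varepsilon^{-4}$.

By inequality 5.2, both $\mathbf E\chi-1$ and $\mathbf E(\chi-1)\tilde\kappa^2$ are negligible. Together with
$$\|\tilde\kappa\|_2^2=\mathbf E\,\chi\kappa\tilde\kappa\le(\mathbf E\chi)^{1/2}(\mathbf E\chi\tilde\kappa^2)^{1/2},$$
this gives $\|\tilde\kappa\|_2\le2$.

Finally put $\varphi=\kappa-\tilde\kappa$, so that
$$\chi\varphi=(\chi\kappa-\tilde\kappa)-(\chi-1)\tilde\kappa .$$
The first term on the right has operator norm at most $\varepsilon$ and is orthogonal to $\tilde\kappa$. The second has negligible operator norm. Hence $\|\chi\varphi\|_{\rm op}\le2\varepsilon$, and $\mathbf E\,\chi\varphi\tilde\kappa$ is negligible. As $\|\chi\varphi\|_2\le3\cdot2^m$, we get $\|\chi\varphi\|_\square\le2^{O(m)}\varepsilon^{1/2}$. The claim now gives
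$$\mathbf E\,\chi\varphi^2=\mathbf E\,\chi\kappa\varphi-\mathbf E\,\chi\varphi\tilde\kappa\le2^{O(m)}\varepsilon^{1/2}.\qquad∎$$

The bound on $\|\tilde\kappa\|_2$ contains no factor $2^m$. This is what keeps the rank in the next lemma polynomial in $n$.

**Lemma 3.** *Let $G(z)$ be the expected matrix of a random certificate for $z$ in a given block, and let $R=2^{10}\ell n^{16}$. There are maps $u_1,\dots,u_4:\mathbf F_2^m\to\mathbf R^R$ and a matrix-valued 4-linear map $\Lambda$ such that, for all admissible $z$, every entry of*
$$G(z)-\Lambda\big(u_1(z_1),\dots,u_4(z_4)\big)$$
*has absolute value at most $2^{O(m)-\ell}$.*

**Proof.** Write $\Theta_i$ for the matrix of the $i$th anchor cell. Then
$$G(z)=\mathbf E\Big[\prod_{i=1}^4\big(\Theta_i\,\mathcal K_{i1}\cdots\mathcal K_{i\ell}\big)\cdot\mathcal K_{\rm central}\,\mathcal K_{\rm side}\Big], \tag{5.4}$$
where the nodes have their law given $z$. We measure matrix-valued functions by the $L_2$ norm of their Frobenius norm. The nodes are independent, and each occurs in exactly two factors. Applying the Cauchy–Schwarz inequality to one node at a time, we see that the expectation of such a product has norm at most the product of the norms of its factors.

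We first replace each $\mathcal K$ by the matrix $\tilde{\mathcal K}$ supplied by lemma 2. Given $z$, the nodes of a link have joint density at most $2^{O(m)}\chi$. Under this law, $\mathcal K-\tilde{\mathcal K}$ thus has norm at most $2^{O(m)}\varepsilon^{1/4}$, and every factor, old or new, has norm at most $2^{O(m)}$. Replacing the factors one by one changes equation 5.4 by at most $2^{O(m\ell)}\varepsilon^{1/4}\le2^{-\ell}$.

Next we give all nodes except the four $v_{i0}$ the uniform law, again one by one. As a function of one node $(X,Y)$, with the others fixed, every entry of the integrand has complexity at most $\varepsilon^{-O(\ell)}$. By inequality 5.2 the total change is negligible.

Now $z_i$ enters only through the anchor. Let $\psi_i(z_i)$ be the function of $v_{i0}$ given by $\Theta_i$ times the density of $v_{i0}$. Under the uniform law it has norm at most $2^{O(m)}$. Define operators on matrix-valued functions by
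$$(\mathcal T_{ij}\psi)(v')=\mathbf E_v\,\psi(v)\,\tilde{\mathcal K}_{ij}(v,v'),$$
and put $\Psi_i=\mathcal T_{i\ell}\cdots\mathcal T_{i1}\psi_i(z_i)$. Our expression has become
$$\Lambda(\Psi_1,\dots,\Psi_4)=\mathbf E\big[\Psi_1(v_{1\ell})\cdots\Psi_4(v_{4\ell})\,\tilde{\mathcal K}_{\rm central}\,\tilde{\mathcal K}_{\rm side}\big].$$
This map $\Lambda$ is 4-linear, does not depend on $z$, and has norm at most $(2n)^2$.

By lemma 2, each $\mathcal T_{ij}$ has Hilbert–Schmidt norm at most $H=2n^2$. Removing its $4H^8$ largest singular values leaves an operator $\mathcal T'_{ij}$ of norm at most $1/(2H^3)$. By telescoping, the operator
$$\mathcal T_{i\ell}\cdots\mathcal T_{i1}-\mathcal T'_{i\ell}\cdots\mathcal T'_{i1}$$
has rank at most $4\ell H^8=R$. Let $u_i(z_i)$ be the image of $\psi_i(z_i)$ under this operator, and identify its range with a subspace of $\mathbf R^R$. Then $\|\Psi_i-u_i(z_i)\|\le2^{O(m)}(2H^3)^{-\ell}$, while both functions have norm at most $2^{O(m)}H^\ell$. Substituting $u_i(z_i)$ for $\Psi_i$ in the four arguments changes $\Lambda$ by at most $2^{O(m)-\ell}$. ∎

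**Proof of Theorem 3.** Let $(x_t,y_t)$, for $1\le t\le N+1$, be pairs with a common inner product. Form a valid sequence whose $t$th block has the header $x_ty_t$ and an independent random certificate for $(x_t,y_t,x_{t+1},y_{t+1})$. Its expected acceptance probability is
$$\pi\prod_{t=1}^N\Big(P_t(x_t)\,P'_t(y_t)\,G_t(x_t,y_t,x_{t+1},y_{t+1})\Big)\,\omega, \tag{5.5}$$
where $P_t$ and $P'_t$ are the matrices of the two halves of the header, with the counter cell absorbed into $P'_t$.

Let $\Phi$ be the result of replacing each $G_t$ by its approximation from lemma 3, with maps $u_{t,1},\dots,u_{t,4}$ and entrywise error at most $\delta=2^{O(m)-\ell}$. Expand the difference between $\Phi$ and expression 5.5 according to the places where error matrices occur. Each stretch between two such places is an average of products of consecutive matrices of the machine, so its entries lie in $[-1,1]$. The difference is therefore at most
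$$n^2\big((1+n^2\delta)^N-1\big)=o(1),$$
since $N=2^{m^5}$ and $\ell=m^6$.

The function $\Phi$ is defined for all pairs, whether or not their inner products agree. Fix $t$, and consider the functions of $x$ that are products of an entry of $P_t(x)$, a coordinate of $u_{t,1}(x)$, and a coordinate of $u_{t-1,3}(x)$. (For $t=1$ and $t=N+1$, omit the factors that do not exist.) There are at most $n^2R^2$ of them. Let $\mathcal F_t$ be the linear space spanned by the constants and by the products of these functions with arbitrary functions of $y$.

As a function of $(x_t,y_t)$, with all other pairs fixed, $\Phi$ belongs to $\mathcal F_t$. Every member of $\mathcal F_t$, viewed as a $2^m\times2^m$ matrix, has rank at most
$$n^2R^2+1=2^{20}\ell^2n^{34}+1<2^{m/2}.$$
Forster (2002) proved that a real matrix whose entries have the signs $(-1)^{\langle x,y\rangle}$, for $x,y\in\mathbf F_2^m$, has rank at least $2^{m/2}$. So no member of $\mathcal F_t$ is positive on all pairs of inner product 0 and negative on all pairs of inner product 1. Since $\mathcal F_t$ contains the constants, the separating hyperplane theorem gives distributions $\mu_{t,0}$ and $\mu_{t,1}$, supported on the pairs of inner product 0 and 1 respectively, under which every member of $\mathcal F_t$ has the same mean.

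Draw the pairs independently from $\mu_{1,b},\dots,\mu_{N+1,b}$. Exchanging one distribution at a time shows that $\mathbf E\,\Phi$ is the same for $b=0$ and $b=1$. But for a correct machine, expression 5.5 is at most $1/3$ in the first case and at least $2/3$ in the second. This is a contradiction for large $m$. ∎

**Corollary 1.** *Let $\nu$ have polynomial edges and amplitude $\eta<1/2$. For all large $d$, some neural net with $d$ noisy units recognizes a language for which every randomized or quantum online machine, even with a free clock, needs $2^{\Omega(d)}$ bits or qubits.*

**Proof.** Apply theorems 2 and 3 with $m=\lfloor2^{cd}\rfloor$ for a small constant $c>0$. ∎

**Remark.** The triangular density is Lipschitz, so it satisfies the equicontinuity hypothesis of Maass and Orponen (1998). Hence the exponential growth of memory in their passage to finite automata cannot be avoided, even for neural nets and even if the automata are probabilistic or quantum.

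**Remark.** The hard words in corollary 1 have length doubly exponential in $d$. By theorem 1(a), every exponential separation needs words of such length. The largest weights of our net are also doubly exponential in $d$, and the circuit of lemma 1 depends on the precise value of $\eta$.

## 6 The Digital Cost as a Function of the Noise and the Input Length

For systems with arbitrary transition functions, all three bounds of theorem 1 are attained.

**Theorem 4.** *Let $\nu$ be a noise density of amplitude $\eta$, let $d$ be sufficiently large, and let $d\le T\le\infty$.*

*(a) If $\eta>1$, then $B(d,T)=\Theta(d)$.*

*(b) If $\eta\le1$ and $\nu$ has polynomial edges, then there is a constant $c>0$, depending only on $\nu$, such that*
$$B(d,T)=\begin{cases}\Theta\big(d+\sqrt{\log T}\big)&\text{if }T\le2^{2^{cd}},\\[2pt]2^{\Theta(d)}&\text{otherwise.}\end{cases}$$

**Proof.** The upper bounds follow from theorem 1. In its parts (a) and (b) we take $\varepsilon=1/12$ and use a majority vote over a constant number of copies.

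We next show that $B(d,T)=\Omega(d)$ for every $\nu$. Reading the sign of a noisy output $\pm1$ is a binary symmetric channel with crossover probability $\Pr(e>1)<1/2$. By the coding theorem (Gallager, 1968), there is a code of length $d$ with $2m=\Omega(d)$ message bits and maximal error probability $2^{-\Omega(d)}$. We take $m$ to be a power of 2, with $2m\le d$.

Let the system hold a codeword for the last $2m$ input symbols, initially all 1. At each step it decodes, shifts in the new symbol, and encodes again. The result is correct whenever the last $2m+1$ decodings are, which has probability $1-o(1)$. The system can thus test whether $x_i=1$, where $x$ is the first half of the register and the next $\log m$ symbols encode $i$. An automaton for this language yields a one-way protocol for the index function, which needs $\Omega(m)$ bits (Kremer, Nisan, & Ron, 1999).

Now assume the hypotheses of (b). Outputs $\pm1$ are almost surely decoded correctly by their sign. Since $s$ is arbitrary, $O(S)$ units can run in real time any automaton with $S$ bits that starts by tossing coins and is then deterministic. The noise on initial outputs 0 supplies the coins.

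Let $m$ be large and $N=2^{Cm^2}$, where $C$ is a large constant. For $x\in\Sigma^m$, let $w_x$ consist of $N$ blocks, each made of the header $x$ and a counter cell as in section 4, counting from 0. Then $|w_x|=2^{O(m^2)}$. For $f:\Sigma^m\to\{0,1\}$, let $L_f$ be the set of words that begin with some $w_x$ with $f(x)=1$. The fingerprint test from the proof of theorem 2 checks with $O(\log m)$ bits whether the input begins with some $w_x$.

Two further units output $u$ and $-u$, where $u\in[0,1]$ is a multiple of $2^{-m}$ that encodes the part of the current header read so far. If their noisy values add up to at least $2\eta-2^{-m-1}$, then half their difference is within $2^{-m-2}$ of $u$, and the transition function recovers $u$ by rounding. Otherwise it gives up until the next header. Whatever happened before, a header survives with probability at least $2^{-O(m^2)}$, and the system then records $f(x)$. For large $C$, some header survives with probability at least $0.99$. Hence every $L_f$ is recognized with at most $C'\log m$ units, for a constant $C'$.

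Suppose that for every $f$ some automaton with $n$ states is correct on all the words $w_x$. The acceptance probability of $w_x$, minus $1/2$, is a polynomial of degree $2^{O(m^2)}$ in the $v\le4n^2$ parameters of the automaton. These $2^m$ polynomials must realize all $2^{2^m}$ sign patterns. By Warren (1968), $M\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables have at most $(4\mathrm e\Delta M/v)^v$ patterns of nonzero signs. So either $v>2^m$ or $2^m=O(n^2m^2)$. In both cases $\log n\ge m/3$.

It follows that $B(d,T)\ge m/3$ for all large $m$ with $C'\log m\le d$ and $m\le c_1\sqrt{\log T}$, where $c_1>0$ is a constant. With $c=1/C'$, this and the bound $\Omega(d)$ give the first case of (b). The second case follows because $B(d,T)$ is nondecreasing in $T$. ∎

**Remark.** Gaussian noise falls under part (a), however small its variance. The same noise truncated to $[-1,1]$ falls under part (b). Two noise densities can thus be arbitrarily close in total variation, although one makes the cost of digital simulation linear in $d$ and the other makes it exponential.

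## 7 Conclusions

Noise confines analog systems to the regular languages, but it does not always reduce an analog unit to a few bits. Under common types of bounded noise, a recurrent neural net can be exponentially smaller than the memory of any randomized or quantum online machine for the same language. For the densities covered by theorem 4, the decisive feature is whether two outputs of a unit can be distinguished with certainty. The advantage also takes time to develop: for all noise densities considered here, $O(d)$ bits suffice on inputs of length up to $2^{d^2}$.

We have not determined the cost for bounded densities that vanish faster than any polynomial at the ends of their range. It also remains open whether the exponential gap can be attained by neural nets with bounded weights, or by neural nets under noise of amplitude between $1/2$ and 1.
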